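# Saddle Point Optimization with Approximate Minimization Oracle at a Rate Independent of the Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Akimoto, Miyauchi, and Maki proved that approximate minimization oracles suffice for linear convergence on strongly convex–concave problems. If σ is the strength of the interaction between the two variables, their theorem requires oracle precision $O(\sigma^{-2})$ and gives $O(\sigma^2\log(1/\zeta))$ calls for relative error ζ. Under the same conditions on the objective, and with oracles of any precision $\epsilon<1$, we show that
$$O\big(d\log(2+\sigma)+\sqrt d\,\log(1/\zeta)\big)$$
calls suffice in total dimension $d$. The hidden constant depends only on ε and the bounds on the diagonal Hessian blocks. Thus the interaction does not affect the linear rate, and the rate is better by a factor of $\sqrt d$ than that of cutting-plane methods when the two variables have comparable dimensions. In that case we also prove that no deterministic algorithm can improve the coefficient $\sqrt d$ once $\sigma\ge\sqrt d$.

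## 1 Introduction

A design computed with a simulator can be protected against modeling errors by optimizing its worst-case performance. This leads to the problem
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}f(x,y),$$
where $x$ is the design and $y$ collects the uncertain quantities. Often one has a solver for each variable separately, but none for the joint problem.

**Saddle Point Optimization.** Akimoto, Miyauchi, and Maki [2] combine two such solvers. They compute an approximate minimizer of $f(\cdot,y_t)$ and an approximate maximizer of $f(x_t,\cdot)$, and move a fraction η of the way toward this pair. Their main result, Theorem 3.3 of [2], proves linear convergence on strongly convex–concave functions. Its runtime bound is quadratic in the interaction strength σ, and its solvers must become more precise as σ grows. They name the dependence of the runtime on the interaction as a limitation to be addressed.

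**Related Works.** For bounded block condition numbers, the optimal dimension-free complexity is $\Theta(\sigma\log(1/\zeta))$. Zhang, Hong, and Zhang [14] proved lower bounds of this order, and Podlipnova et al. [13] determined the gradient complexity in all the block constants. These lower bounds let the dimension grow with the number of calls.

In fixed dimension, cutting-plane methods avoid a polynomial dependence on σ. The method of Fomin and Gasnikov [6] uses $O(n+\sqrt{n\kappa_x})$ first-order calls per digit of accuracy, where $\kappa_x$ is the condition number in $x$. For $m\asymp n$ and $d=m+n$, these results together give the coefficient $\min\{\sigma,d\}$ in front of $\log(1/\zeta)$. Jiang and Mokhtari [8] obtain superlinear convergence with a quasi-Newton method. That bound requires exact gradients and depends on a Lipschitz constant of the Hessian, neither of which is available in the setting of [2].

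We use several earlier ideas.

- Hofbauer and Sorin [7] showed that the duality gap decays along the best-response flow. Abernethy, Lai, and Wibisono [1] observed, for matrix games, that an implicit discretization also decreases it.
- Updating a matrix model when a trial step is rejected appears in [8, 11].
- Trace and determinant potentials come from the analysis of quasi-Newton methods [3]. Our use of them also resembles rescaling arguments for the perceptron [5].
- A factor $\sqrt d$ from balancing model updates against iterations occurs in lazy Hessian methods [4].
- Lemma 2.2 is a linearized counterpart of the rigidity theorems for near-isometries of John [9] and Kalton [10]. The logarithmic dependence on the dimension is due to Kalton in that setting.

All results needed below are proved in full.

**Contributions.** We give a deterministic algorithm that uses the oracles of [2] and a constant number of $f$-values per oracle call. It needs no bound on the interaction and no preconditioner. Its coefficient of $\log(1/\zeta)$ is $O(\sqrt d)$ for every σ (Theorem 3.2). We prove a matching lower bound, which holds even if each query reveals the entire functions $f(\cdot,y)$ and $f(x,\cdot)$ (Theorem 3.4).

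The table compares the results for $m\asymp n$, $\sigma\ge2$, and bounded block condition numbers.

| Result | Access to $f$ | Coefficient of $\log(1/\zeta)$ |
|---|---|---|
| [2] | minimization oracles, $\epsilon=O(\sigma^{-2})$ | $O(\sigma^2)$ |
| [13] | gradients | $O(\sigma)$ |
| [6] | gradients and values | $O(d)$ |
| Theorem 3.2 | minimization oracles, any fixed $\epsilon<1$, and values | $O(\sqrt d)$ |
| Theorem 3.4 | any of the above | $\Omega(\min\{\sigma,\sqrt d\})$ |

**Notation.** We write $z=(x,y)$, $w=(w_x,w_y)$, and $d=m+n$. The blocks of $\nabla^2f$ are $H_{x,x},H_{x,y},H_{y,x},H_{y,y}$. The Euclidean norm is $\|\cdot\|_2$ and the spectral norm is $\|\cdot\|$. For symmetric matrices, $X[v]=v^{\mathrm T}Xv$ and $\langle X,K\rangle=\operatorname{tr}(XK)$. We put $v^{\otimes2}=vv^{\mathrm T}$. The letter $c$ denotes positive absolute constants that may change between occurrences, whereas $c_1,c_2,c_3$ are fixed.

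## 2 Saddle Point Optimization

We first describe the function class and the measure of progress. We then state the structural property on which the algorithm rests.

### 2.1 Strongly Convex–Concave Function

**Definition 2.1.** Let $\kappa,\chi\ge1$ and $\sigma\ge0$. A function $f\in\mathcal C^2(\mathbb R^m\times\mathbb R^n,\mathbb R)$ belongs to $\mathcal F(\kappa,\sigma,\chi)$ if there is a positive definite matrix $H=\operatorname{diag}(H_x,H_y)$ with condition number at most χ such that, everywhere,
$$H_x\preceq H_{x,x}\preceq\kappa H_x,\qquad H_y\preceq-H_{y,y}\preceq\kappa H_y,\qquad \|H_x^{-1/2}H_{x,y}H_y^{-1/2}\|\le\sigma .$$
We put $\omega=\kappa-1$ and $|z|=(z^{\mathrm T}Hz)^{1/2}$. The algorithm does not know $H$.

Such a function has a unique min–max saddle point $z^*$. Let a star on a Hessian block denote evaluation at $z^*$. The hypotheses of [2, Theorem 3.3] include
$$\alpha_HH^*_{x,x}\preceq H_{x,x}\preceq\beta_HH^*_{x,x},\qquad H_{x,x}+H_{x,y}(-H_{y,y})^{-1}H_{y,x}\preceq\beta_GH^*_{x,x},$$
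and the corresponding inequalities in $y$. They imply Definition 2.1 with
$$H=\alpha_H\operatorname{diag}(H^*_{x,x},-H^*_{y,y}),\qquad\kappa=\beta_H/\alpha_H,\qquad\sigma^2=\kappa(\beta_G/\alpha_H-1).$$
In this notation, that theorem requires $\epsilon<1/(\kappa^3(\kappa+\sigma^2))$, and its iteration bound is at least $\kappa(\kappa+\sigma^2)\log(1/\zeta)$.

### 2.2 Suboptimality Error

Define
$$\Phi(z,w)=f(x,w_y)-f(w_x,y),\qquad B(z)=\Big(\operatorname*{argmin}_{x'}f(x',y),\ \operatorname*{argmax}_{y'}f(x,y')\Big).$$
The function Φ is convex in $z$, and $\Phi(w,w)=0$. As in [2], progress is measured by the *suboptimality error*
$$G(z)=\max_w\Phi(z,w)=\Phi(z,B(z)).$$
The quantity $D(z,w)=G(z)-\Phi(z,w)$ is the sum of the errors of $w_x$ and $w_y$ in the two problems that define $B(z)$. Definition 2.1 gives
$$\tfrac12|w-B(z)|^2\le D(z,w)\le\tfrac\kappa2|w-B(z)|^2,\qquad D(z,z)=G(z)\ge\Phi(z,z^*)\ge\tfrac12|z-z^*|^2. \tag{1}$$

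### 2.3 Rigidity of the Interaction

The mixed Hessian $H_{x,y}$ may be large, and no modulus of continuity is assumed for it. Nevertheless, the bounds on the *diagonal* blocks force the interaction to be nearly bilinear on each ball, with an error independent of σ. The proof is in Appendix A.1.

**Lemma 2.2.** Let $f\in\mathcal F(\kappa,\sigma,\chi)$. Use coordinates in which $H=I$, and put
$$F(z)=(\nabla_xf(z),-\nabla_yf(z))-\tfrac{\kappa+1}{2}z .$$

(i) For every $z$ and every centered random vector ξ with finite variance,
$$|\mathbb E F(z+\xi)-F(z)|\le\tfrac32\omega\,(\mathbb E|\xi|^2)^{1/2}.$$

(ii) For every $\varrho>0$ and integer $J\ge2$, there is a skew-symmetric matrix $S$ with zero diagonal blocks and $\|S\|\le\sigma$ such that, for all $z,z'$ within distance ϱ of $z^*$,
$$|F(z')-F(z)-S(z'-z)|\le7\omega J|z'-z|+3\omega\sqrt d\,2^{-J}\varrho .$$

## 3 Oracle-based Saddle Point Optimization

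### 3.1 Approximate Minimization Oracle

We keep the oracle condition of [2].

**Assumption 3.1.** There is $\epsilon\in[0,1)$ such that, for $h=f(\cdot,y)$ or $h=-f(x,\cdot)$ and any reference point $\bar v$, the oracle returns $\tilde v$ with
$$h(\tilde v)-\min h\le\epsilon\,(h(\bar v)-\min h).$$

The answers are otherwise arbitrary. We never apply the oracle to a regularized or modified objective.

For a learning rate $\eta\in(0,1/2]$, set
$$\gamma=\frac1{8\kappa},\qquad\delta=\frac1{32\kappa},\qquad\Lambda=\frac{\sqrt\kappa}{\delta},\qquad\tau=\frac{\sqrt\eta}{8\kappa}.$$
Our update is $z_{t+1}=z_t+\eta(w_t-z_t)$, where $w_t$ approximates the best response to the *new* point $z_{t+1}$. We therefore seek an approximate zero of
$$R_z(w)=w-B(z+\eta(w-z)).$$
The algorithm accesses $f$ through two operations.

**Measuring a vector.** Put $\nu(0)=0$. For $u\ne0$ and $e=u/\|u\|_2$, let
$$\nu(u)=\|u\|_2\,\big(\Phi(z_0+e,z_0)+\Phi(z_0-e,z_0)\big)^{1/2}.$$
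This takes four $f$-calls. The function ν is positively homogeneous. The sum in parentheses is a second difference of $\Phi(\cdot,z_0)$, so
$$|u|\le\nu(u)\le\sqrt\kappa\,|u|. \tag{2}$$

**Evaluating a residual.** Let $p$ be the least positive integer with $\kappa\epsilon^p\le\delta^2$. To compute $r=\mathrm{Res}(z,w)$, consider the two problems defining $B(\bar z)$ at $\bar z=z+\eta(w-z)$. Starting from $w$, apply each oracle $p$ times, using each output as the next reference point. If $\tilde w$ is the result, return $r=w-\tilde w$.

Since $D(\bar z,\tilde w)\le\epsilon^pD(\bar z,w)$, inequalities (1) and (2) give
$$|r-R_z(w)|\le\delta|R_z(w)|,\qquad\tfrac12|R_z(w)|\le\nu(r)\le2\sqrt\kappa\,|R_z(w)|. \tag{3}$$

### 3.2 Saddle Point Optimization with Matrix Adaptation

The algorithm maintains a positive definite $2d\times2d$ matrix $X$. Completing the square gives a unique decomposition
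$$X[r,u]=W[r-Pu]+U[u],\qquad W,U\succ0 .$$
Here $P$ models the response of the residual to a step $u$, and $W$ models the unknown metric. Given positive semidefinite matrices $K_+$ and $K_-$, an *update* is the assignment
$$X^{-1}\leftarrow X^{-1}+\frac\gamma4\,\frac{K_+-K_-}{\langle X,K_+\rangle}. \tag{4}$$

**Algorithm 1.** Given $z_0,\zeta,\kappa,\epsilon,\eta$, initialize $X[r,u]=\|r-u\|_2^2+\|u\|_2^2$. For $t=0,1,\dots$:

1. Set $w=z_t$, $r=\mathrm{Res}(z_t,w)$, and $\nu_t=\nu(r)$. If $\nu_t\le\sqrt\zeta\,\nu_0/(4\kappa)$, return $z_t$.
2. If $t\ge1$ and $\nu(w_{t-1}-z_t)\le4\kappa\nu_t$, compute $r'=\mathrm{Res}(z_t,w_{t-1})$. If also $\nu(r')\le\nu_t$, replace $(w,r)$ by $(w_{t-1},r')$.
3. While $\nu(r)>\tau\nu_t$, replace $(w,r)$ by $\mathrm{Halve}(z_t,w,r)$.
4. Set $w_t=w$ and $z_{t+1}=z_t+\eta(w_t-z_t)$.

**Algorithm 2: $\mathrm{Halve}(z,w^0,r^0)$.** The matrix $X$ is shared across calls. For $i=0,1,\dots$:

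- **H1.** If $\nu(r^i)\le\nu(r^0)/2$, return $(w^i,r^i)$.
- **H2.** If $2\kappa W[r^i]/\nu(r^i)^2\le W[r^0]/\nu(r^0)^2$, apply (4) with
$$K_+=\frac{(r^0,0)^{\otimes2}}{\nu(r^0)^2},\qquad K_-=\frac{\kappa\,(r^i,0)^{\otimes2}}{\nu(r^i)^2},$$
and return $(w^0,r^0)$.
- **H3.** Choose $\lambda\in[0,1]$ and $u$ with $Pu=\lambda r^i$ and $\nu(u)\le\Lambda\nu(r^i)$, with equality if $\lambda<1$. Set $w^{i+1}=w^i-u$ and $r^{i+1}=\mathrm{Res}(z,w^{i+1})$.
- **H4.** If $W[r^{i+1}]>(1-\gamma)W[r^i]$, apply (4) with
$$K_+=(\lambda r^i-r^{i+1},u)^{\otimes2},\qquad K_-=(1-3\gamma)(0,u)^{\otimes2}+\gamma(r^i,0)^{\otimes2},$$
and return $(w^0,r^0)$.

The choice in H3 is always possible. If $P$ is invertible, take $P^{-1}r^i$ and shorten it if necessary. Otherwise take $\lambda=0$ and scale a nonzero vector in the kernel of $P$.

An execution of H3 is called a *trial*. A call to Halve *succeeds* if it returns at H1, and *fails* if it returns at H2 or H4.

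### 3.3 Analysis on Strongly Convex–Concave Functions

The following theorem is our main result. Its proof is in Appendices A.2 and A.3.

**Theorem 3.2.** There are absolute constants $c_1,c$ with the following property. Let $f\in\mathcal F(\kappa,\sigma,\chi)$, let Assumption 3.1 hold, and let $\zeta\in(0,1/2]$. Run Algorithm 1 from any $z_0$ with
$$\eta=\big(2+c_1\kappa^2\sqrt{(\kappa-1)d}\,\big)^{-1}.$$
Then every completed iteration satisfies $G(z_{t+1})\le e^{-\eta/2}G(z_t)$. The algorithm returns $z$ with $G(z)\le\zeta G(z_0)$ after at most
$$\frac{c\,\kappa^4}{1-\epsilon}\left[d\log\big(\chi(2+\sigma)\big)+\Big(1+\sqrt{(\kappa-1)d}\Big)\log\frac1\zeta\right] \tag{5}$$
oracle calls and $f$-calls in total.

**Linear Convergence.** Neither the algorithm nor the coefficient of $\log(1/\zeta)$ depends on σ or χ. These two quantities enter only through an additive logarithmic cost.

The square root comes from a trade-off. Reducing $G$ by a constant factor takes $O(1/\eta)$ iterations. During such a reduction, the matrix $S$ of Lemma 2.2 moves by $O(\omega)$ on average, and following it costs $O(\kappa^2\eta\omega d)$ updates. Our choice of η balances the two costs in $\omega d$.

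**Weak Interaction.** When σ is small, the matrix adaptation can be omitted. This recovers the familiar dimension-free order, which we record to complete the comparison with the lower bound. The proof is in Appendix A.4.

**Proposition 3.3.** In the setting of Theorem 3.2, take instead $\eta=(2+32\kappa\sigma)^{-1}$, and let $\mathrm{Halve}(z,w,r)$ simply return $(w-r,\mathrm{Res}(z,w-r))$. Then the conclusions hold with (5) replaced by $c\,\kappa^{3/2}(1-\epsilon)^{-1}(1+\sigma)\log(1/\zeta)$.

**Necessary Number of Calls.** A *slice query* at $(x,y)$ returns both functions $f(\cdot,y)$ and $f(x,\cdot)$. One such query can simulate an exact minimization, a proximal step in either variable, or an evaluation of $f$ and $\nabla f$. The next theorem is proved in Appendix A.5.

**Theorem 3.4.** Let $n_0=\min\{m,n\}\ge8$, $1/n_0\le\omega\le1$, $\sigma\ge2$, and $0<\zeta\le(2n_0)^{-2}$. Suppose that a deterministic algorithm, started at $z_0$, finds $z$ with $G(z)\le\zeta G(z_0)$ in at most $T$ slice queries for every $f\in\mathcal F(1+\omega,\sigma,1)$. Then
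$$T+1\ge c\,\min\left\{\sigma\log\frac1\zeta,\ \ n_0+\sqrt{\omega n_0}\,\log\frac1\zeta\right\}.$$

**Runtime Bound.** Fix ε, let $m\asymp n$, and consider the parameter range of Theorem 3.4. The three results show that, as $\zeta\to0$, the optimal deterministic number of calls is
$$\Theta\Big(\min\big\{\sigma,\sqrt{(\kappa-1)d}\,\big\}\log\frac1\zeta\Big).$$
At finite accuracy, the only gap is the logarithm in the additive term of (5). The classes grow with κ, so for any fixed $\kappa\ge2$ the optimal coefficient is $\Theta(\min\{\sigma,\sqrt d\})$.

**Comparison with Earlier Bounds.** Since $\kappa^{3/2}(1+\sigma)\le2\kappa(\kappa+\sigma^2)$, the smaller of our two upper bounds never exceeds that of [2] by more than an absolute factor. As σ grows, (5) grows logarithmically, whereas the bound of [2] grows quadratically.

Theorem 3.2 also gives a first-order method. A gradient step with step size $1/(\kappa\|H\|)$ satisfies Assumption 3.1 with $\epsilon=1-1/(\kappa\chi)$. For bounded κχ, we thus need $O(d\log(2+\sigma)+\sqrt d\log(1/\zeta))$ gradients and values. When $m\asymp n$ and $\sigma\gg\sqrt d$, this improves on the bounds of both [13] and [6] at high accuracy.

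## 4 Conclusion

In finite dimension, the interaction need not limit the linear rate of oracle-based saddle point optimization. Bounds on the diagonal Hessian blocks make the interaction change slowly across scales, and approximate minimization oracles give enough information to follow it. The resulting coefficient $\sqrt d$ is optimal for strong interaction and comparable block dimensions.

Several questions remain. The factor $\kappa^4$ has not been optimized. Our upper bound involves $m+n$ and our lower bound involves $\min\{m,n\}$, so they do not match for very unequal blocks. The lower bound does not cover randomized algorithms. Finally, we count calls in exact arithmetic, each trial also requires linear algebra in dimension $O(d)$, and we have not evaluated the method numerically.

## Appendix A: Proofs

In A.1–A.4 we use coordinates in which $H=I$. This is legitimate because the update (4) and the decomposition of $X$ commute with linear changes of coordinates. The original Euclidean norm enters only through the initial $X$ and through ν, and the analysis uses only property (2) of ν.

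### A.1 Proof of Lemma 2.2

The symmetric part of the Jacobian $\mathrm DF$ has norm at most $\omega/2$. Its skew-symmetric part has zero diagonal blocks and norm at most σ. In particular, $F$ is Lipschitz, and
$$\Gamma(a,q):=\langle F(a)-F(q),a-q\rangle\quad\text{satisfies}\quad|\Gamma(a,q)|\le\tfrac\omega2|a-q|^2 .$$

**(i)** Put $v=(\mathbb E|\xi|^2)^{1/2}$ and $\mu=\mathbb EF(z+\xi)-F(z)$. We may assume $v>0$. Since ξ is centered,
$$\mathbb E\,\Gamma(z+\xi,q)-\Gamma(z,q)=\mathbb E\langle F(z+\xi),\xi\rangle+\langle\mu,z-q\rangle .$$
If $|z-q|=v$, the left side has absolute value at most $\frac32\omega v^2$. Subtracting the identities for $q=z-ve$ and $q=z+ve$ gives $2v\langle\mu,e\rangle\le3\omega v^2$ for every unit vector $e$. This proves (i).

**(ii)** Let $s=2^{-J}\varrho$ and $\bar F(z)=\mathbb EF(z+s\xi)$, where ξ is standard Gaussian. By (i),
$$|\bar F-F|\le\tfrac32\omega s\sqrt d. \tag{6}$$
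The symmetric part Σ of $\mathrm D\bar F$ has norm at most $\omega/2$, so the proof of (i) also applies to $\bar F$. With a symmetric two-point distribution, it gives
$$|\bar F(z+v)+\bar F(z-v)-2\bar F(z)|\le3\omega|v|\qquad\text{for all }z,v. \tag{7}$$

Let $a,b$ be unit vectors. Differentiating the Gaussian density shows that $\|\partial_a\Sigma\|\le\omega/(2s)$. The identity
$$\langle\partial_a^2\bar F,b\rangle=2\,\partial_a(a^{\mathrm T}\Sigma b)-\partial_b(a^{\mathrm T}\Sigma a)$$
then yields $|\partial_a^2\bar F|\le3\omega/(2s)$.

Put $\Delta_l(z)=(\bar F(z+la)-\bar F(z))/l$. Taylor's formula and (7), respectively, give
$$|\Delta_s(z)-\mathrm D\bar F(z)a|\le\tfrac34\omega,\qquad|\Delta_{2l}(z)-\Delta_l(z)|\le\tfrac32\omega .$$
Hence $|\Delta_\varrho(z)-\mathrm D\bar F(z)a|\le(\frac34+\frac32J)\omega$ for every $z$.

Now let $|z-z^*|\le\varrho$. The pairs $\{z+\varrho a,z^*\}$ and $\{z,z^*+\varrho a\}$ have a common midpoint, and all four points lie within ϱ of it. Applying (7) to both pairs gives $|\Delta_\varrho(z)-\Delta_\varrho(z^*)|\le6\omega$. Consequently,
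$$\|\mathrm D\bar F(z)-\mathrm D\bar F(z^*)\|\le(\tfrac{15}2+3J)\omega .$$

Let $S$ be the skew-symmetric part of $\mathrm D\bar F(z^*)$. It is an average of skew-symmetric parts of $\mathrm DF$, so it has the required form and norm. On the ball we have $\|\mathrm D\bar F-S\|\le(8+3J)\omega\le7J\omega$. Integrating along the segment from $z$ to $z'$ and using (6) at both ends proves (ii). ∎

### A.2 Lemmas for Theorem 3.2

The first lemma transfers the rigidity estimates to best responses. For $b=B(z)$, define
$$V_z(v)=\big(\nabla_xf(b_x,y+v_y),\ -\nabla_yf(x+v_x,b_y)\big).$$

**Lemma A.1.** The following hold for all $z,v$.

(a) There is a symmetric $M$ with $I\preceq M\preceq\kappa I$ and $B(z+v)-B(z)=-M^{-1}V_z(v)$. Moreover, $|V_z(v)|\le\sigma|v|$.

(b) For $\theta\in[0,1]$,
$$|B(z+\theta v)-B(z)|\le\kappa|B(z-v)-B(z)|+3\omega|v|.$$

(c) Let $S$ be given by Lemma 2.2(ii). If $z$, $z+v$, and $B(z)$ lie within $\varrho/2$ of $z^*$, then
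$$|V_z(v)-Sv|\le7\omega J|v|+5\omega\sqrt d\,2^{-J}\varrho .$$

*Proof.* Let $b'=B(z+v)$. Since $\nabla_xf(b'_x,y+v_y)=0$, the first block of $V_z(v)$ equals $M_x(b_x-b'_x)$, where $M_x$ is an average of $H_{x,x}$ along a segment. The second block is treated in the same way with $-H_{y,y}$. This gives $M$.

Since $\nabla_xf(b_x,y)=0$, the first block of $V_z(v)$ is also the first block of $F(b_x,y+v_y)-F(b_x,y)$. Likewise, its second block is that of $F(x+v_x,b_y)-F(x,b_y)$. These blocks have norms at most $\sigma|v_y|$ and $\sigma|v_x|$, which completes (a).

Under the hypothesis of (c), the four points at which $F$ is evaluated lie within ϱ of $z^*$. Apply Lemma 2.2(ii) to each pair. Then (c) follows because $S$ has zero diagonal blocks and $3\sqrt2\le5$.

For (b), apply Lemma 2.2(i) at $(b_x,y)$, with $\xi=(0,\theta v_y)$ with probability $1/(1+\theta)$ and $\xi=(0,-v_y)$ otherwise. Do the same for the other block. We obtain $|V_z(\theta v)+\theta V_z(-v)|\le3\omega|v|$, and (b) follows from (a). ∎

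For skew-symmetric $S$, define
$$P_S=I+\eta S,\qquad X_S[r,u]=|r-P_Su|^2+|P_Su|^2 .$$
Note that $|P_Su|^2=|u|^2+\eta^2|Su|^2$. We compare $X$ with $X_S$ through the potential
$$\Psi_S(X)=2d\log\frac{\operatorname{tr}(X^{-1}X_S)}{2d}-\log\det(X^{-1}X_S).$$
It is nonnegative by the arithmetic–geometric mean inequality. We call an update *valid for $S$* if $\langle X_S,K_+\rangle\le\langle X_S,K_-\rangle$.

**Lemma A.2.**

(a) Every update in Algorithm 2 keeps $X$ positive definite. If it is valid for $S$, it decreases $\Psi_S$ by at least $\gamma^2/8$.

(b) For skew-symmetric $S,S'$, we have $\Psi_{S'}(X)\le\Psi_S(X)+8d\log(1+2\eta\|S-S'\|)$.

(c) If $\|S\|\le\sigma$, the initial $X$ satisfies $\Psi_S(X)\le2d\log\chi+8d\log(1+\sigma)$.

*Proof.* (a) We first check that
$$\langle X,K_+\rangle>0,\qquad\langle X,K_-\rangle\le(1-\gamma)\langle X,K_+\rangle .$$
At H2 this is immediate from the test. At H4, put $Z=W[r^i]+U[u]>0$. Since $Pu=\lambda r^i$,
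$$\langle X,K_+\rangle=W[r^{i+1}]+U[u]>(1-\gamma)Z,$$
$$\langle X,K_-\rangle=(1-3\gamma)(\lambda^2W[r^i]+U[u])+\gamma W[r^i]\le(1-2\gamma)Z .$$
The claim follows from $1-2\gamma\le(1-\gamma)^2$.

Let $Y=X^{1/2}(K_+-K_-)X^{1/2}/\langle X,K_+\rangle$. Then $\operatorname{tr}Y\ge\gamma$. Also, $Y$ is a difference of two positive semidefinite matrices of trace at most one, so $\|Y\|\le1$ and $\operatorname{tr}Y^2\le2$.

The new inverse is $X^{-1/2}(I+\gamma Y/4)X^{-1/2}$, which is positive definite. Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we get
$$\log\det(I+\gamma Y/4)\ge\gamma^2/4-\gamma^2/8=\gamma^2/8 .$$
A valid update does not increase $\operatorname{tr}(X^{-1}X_S)$. This proves (a).

(b) The square roots of $X_S[r,u]$ and $X_{S'}[r,u]$ are both at least $|u|$, and they differ by at most $\sqrt2\,\eta\|S-S'\||u|$. Hence $\theta^{-2}X_S\preceq X_{S'}\preceq\theta^2X_S$ with $\theta=1+2\eta\|S-S'\|$. Each of the two terms of the potential therefore changes by at most $4d\log\theta$.

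(c) For $S=0$, the eigenvalues of $X^{-1}X_S$ are initially within a factor χ of one another. The potential is then at most $2d\log\chi$. Apply (b) with $\eta\le1/2$. ∎

**Lemma A.3.** An update at H2 is valid for every skew-symmetric $S$. An update at H4 is valid for $S$ if, with $\bar z=z+\eta(w^i-z)$,
$$|V_{\bar z}(-\eta u)+\eta Su|\le\delta(|u|+|r^i|). \tag{8}$$

*Proof.* We have $X_S[r,0]=|r|^2$. At H2, inequality (2) therefore gives $\langle X_S,K_+\rangle\le1\le\langle X_S,K_-\rangle$.

For H4, write $r=r^i$, $r'=r^{i+1}$, $R=R_z(w^i)$, and $R'=R_z(w^{i+1})$. Put $\pi=|P_Su|$, so that $\pi\ge\max\{|u|,\eta|Su|\}$. Let $e$ be the vector on the left of (8). Lemma A.1(a) gives
$$R-R'=u+B(\bar z-\eta u)-B(\bar z)=u+M^{-1}(\eta Su-e).$$
Since $\|I-M^{-1}\|\le1-1/\kappa=1-32\delta$, it follows that
$$|R-R'-P_Su|\le(1-31\delta)\pi+\delta|r| .$$
In particular, $|R-R'|\le2\pi+\delta|r|$. By (3), $|R|\le|r|/(1-\delta)$ and
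$$|r-R|+|r'-R'|\le\delta(2|R|+|R-R'|)\le2\delta\pi+3\delta|r| .$$
If $\lambda<1$, then $\nu(u)=\Lambda\nu(r)$, and (2) gives $|r|\le\delta|u|$. Thus $(1-\lambda)|r|\le\delta\pi$ in all cases. Adding these estimates yields
$$|\lambda r-r'-P_Su|\le(1-28\delta)\pi+4\delta|r| .$$
The two weights sum to at most one. By convexity of the square and $\gamma=4\delta$,
$$\langle X_S,K_+\rangle\le(2-28\delta)\pi^2+4\delta|r|^2\le2(1-3\gamma)\pi^2+\gamma|r|^2=\langle X_S,K_-\rangle .\qquad∎$$

### A.3 Proof of Theorem 3.2

All counts below hold for every finite initial part of the run, so they also prove termination.

Put $G_t=G(z_t)$ and $g_t=\sqrt{2G_t}$. From (1) and (3),
$$|z_t-z^*|\le g_t,\qquad|z_t-B(z_t)|\le g_t,\qquad\frac{g_t}{2\sqrt\kappa}\le\nu_t\le2\sqrt\kappa\,g_t . \tag{9}$$
The stopping test therefore implies $G_t\le\zeta G_0$. Call iteration $t$ *active* if the algorithm does not stop there. For an active iteration, (9) gives $G_t>0$ and
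$$\log(G_0/G_t)<L':=\log(256\kappa^4/\zeta)\le c\log(2\kappa)\log(1/\zeta). \tag{10}$$

**Step 1: decrease of $G$.** When the while loop ends, (3) and (9) give
$$|w_t-B(z_{t+1})|\le2\tau\nu_t\le\frac{\sqrt\eta\,g_t}{2\sqrt\kappa}. \tag{11}$$
Hence $D(z_{t+1},w_t)\le\eta G_t/4$. Put $a_t=|w_t-B(z_t)|/g_t$, so that $D(z_t,w_t)\ge a_t^2G_t$. By convexity of $\Phi(\cdot,w_t)$ and $\Phi(w_t,w_t)=0$,
$$\begin{aligned}G_{t+1}&=\Phi(z_{t+1},w_t)+D(z_{t+1},w_t)\\&\le(1-\eta)\big(G_t-D(z_t,w_t)\big)+\tfrac\eta4G_t\le\big(1-\tfrac34\eta-\tfrac12a_t^2\big)G_t .\end{aligned}$$
Thus $a_t\le\sqrt2$ and
$$\ell_t:=\log(G_t/G_{t+1})\ge(\eta+a_t^2)/2 . \tag{12}$$
This proves the stated contraction. By (10), there are at most $2+2L'/\eta$ iterations.

**Step 2: successful calls.** Suppose that iteration $t+1$ is active. We claim that its while loop starts with
$$\nu(r)\le160\kappa^2\sqrt{\ell_t}\,\nu_{t+1}. \tag{13}$$
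The loop always starts with $\nu(r)\le\nu_{t+1}$. If $g_{t+1}<g_t/2$, then $\ell_t\ge1$ and (13) follows.

Otherwise, (9) and (11) give $|w_t-z_{t+1}|\le g_t/2+g_{t+1}\le2g_{t+1}$. Hence $\nu(w_t-z_{t+1})\le4\kappa\nu_{t+1}$, and line 2 of Algorithm 1 evaluates the residual at $w_t$.

Let $v=z_{t+1}-z_t$. Then $|v|\le\eta(a_t+1)g_t\le3\eta g_t$ and $\eta(w_t-z_{t+1})=(1-\eta)v$. Lemma A.1(b), together with (11) and (12), gives
$$\begin{aligned}|R_{z_{t+1}}(w_t)|&\le|w_t-B(z_{t+1})|+\kappa|B(z_t)-B(z_{t+1})|+3\omega|v|\\&\le\big(\tfrac{1+\kappa}2\sqrt\eta+\kappa a_t+9\omega\eta\big)g_t\le20\kappa\sqrt{\ell_t}\,g_t .\end{aligned}$$
Now (3) and $g_t\le2g_{t+1}\le4\sqrt\kappa\,\nu_{t+1}$ imply (13).

A success at least halves $\nu(r)$, and a failure leaves it unchanged. The number of successes in iteration $t+1$ is therefore at most
$$1+\log_2\big(1280\kappa^3\sqrt{\ell_t/\eta}\big)\le c\log(2\kappa)\,\ell_t/\eta ,$$
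where we used $\ell_t/\eta\ge1/2$. Iteration 0 has at most $1+\log_2(1/\tau)$ successes. Summing and using (10), we obtain
$$N_{\rm succ}\le c\log(2\kappa)\,L'/\eta . \tag{14}$$

**Step 3: location of the trials.** Suppose a call reaches H3 with index $i$. Then $W[r^i]\le(1-\gamma)^iW[r^0]$, and neither H1 nor H2 has caused a return. Therefore
$$\tfrac14\nu(r^0)^2<\nu(r^i)^2<2\kappa(1-\gamma)^i\nu(r^0)^2 . \tag{15}$$
So a call makes at most $N=\lceil8\kappa\log(8\kappa)\rceil$ trials, each with $|u|\le\Lambda\sqrt{2\kappa}\,\nu(r^0)$.

In iteration $t$, the while loop starts within $4\kappa\nu_t$ of $z_t$. Failures restore their input and successes halve $\nu(r)$. Every point $w$ visited in this iteration thus satisfies
$$|w-z_t|\le\big(4\kappa+2N\Lambda\sqrt{2\kappa}\big)\nu_t .$$

At a trial, put $\bar z=z_t+\eta(w^i-z_t)$. By (3) and (15), $|w^i-B(\bar z)|\le2\sqrt{2\kappa}\,\nu_t$. In view of (9), there is an absolute constant $c_2\ge1$, independent of $c_1$, such that
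$$\bar z,\quad\bar z-\eta u,\quad B(\bar z)\quad\text{lie within }c_2\kappa^4g_t\text{ of }z^*. \tag{16}$$
Since $\nu(r^0)>\tau\nu_t$, inequalities (2), (9), and (15) also give
$$\delta|r^i|\ge\frac{\sqrt\eta\,g_t}{1024\kappa^3}. \tag{17}$$

**Step 4: validity of the updates.** Let $k$ be the least integer with
$$Q:=2^k\ge10240\,c_2\kappa^8\sqrt{d/\eta}.$$
For $c_1\ge1$, the definition of η gives $k\le c\log(c_1\kappa d)$ and $\kappa\omega\eta\le1/(c_1\sqrt{\kappa d})$. Hence $\kappa\omega\eta k\le c/\sqrt{c_1}$. We fix $c_1$ large enough that
$$14\,\omega\eta k\le\delta . \tag{18}$$

For $j\ge0$, let $S_j$ be the matrix of Lemma 2.2(ii) for $J=2k$ and radius $\varrho_j=2c_2\kappa^4Q^{-j}g_0$. Let *epoch $j$* consist of the active iterations with
$$Q^{-j-1}g_0<g_t\le Q^{-j}g_0 .$$
By Step 1, the epochs occur in increasing order, although some may be empty.

For a trial in epoch $j$, (16) allows us to apply Lemma A.1(c). Using (17) and (18), we find
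$$|V_{\bar z}(-\eta u)+\eta S_ju|\le14\omega k\eta|u|+\frac{10c_2\kappa^5\sqrt d\,g_t}{Q}\le\delta(|u|+|r^i|).$$
By Lemma A.3, every update in epoch $j$ is valid for $S_j$.

**Step 5: failed calls.** Apply Lemma 2.2(ii) to both $S_j$ and $S_{j+1}$, with $z=z^*$ and $|z'-z^*|=\varrho_{j+1}$. This gives
$$\|S_j-S_{j+1}\|\le28\omega k+3\omega\sqrt d\,(Q+1)/Q^2\le29\omega k .$$
By (10), every nonempty epoch has $Q^j<e^{L'/2}$, and hence $jk\le L'$. The sum of these differences up to the last epoch reached is therefore at most $29\omega L'$.

Each failure makes one update. Follow the nonnegative potential $\Psi_{S_j}(X)$ through the epochs. Lemma A.2 yields
$$N_{\rm fail}\le\frac8{\gamma^2}\Big[2d\log\chi+8d\log(1+\sigma)+464\,d\eta\omega L'\Big].$$
Since $\kappa^2d\eta\omega\le\sqrt{\omega d}$, we conclude that
$$N_{\rm fail}\le c\kappa^2d\log(\chi(2+\sigma))+c\sqrt{\omega d}\,L' . \tag{19}$$

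**Step 6: total cost.** We have $p\le c\log(2\kappa)/(1-\epsilon)$. A call to Halve uses at most $cNp$ oracle calls and $f$-calls. The remaining work in an iteration uses at most $cp$. The total is thus at most
$$cNp\,(N_{\rm succ}+N_{\rm fail}+L'/\eta).$$
Substituting (10), (14), and (19), and using $\log^4(2\kappa)\le c\kappa$, proves (5). ∎

### A.4 Proof of Proposition 3.3

Let $r=\mathrm{Res}(z,w)$ and $r'=\mathrm{Res}(z,w-r)$. By Lemma A.1(a), the map $B$ is σ-Lipschitz. Since $\eta\sigma\le\delta$,
$$|R_z(w-r)|\le|R_z(w)-r|+\eta\sigma|r|\le3\delta|r| .$$
Hence $\nu(r')\le4\delta\sqrt\kappa\,\nu(r)\le\nu(r)/2$, so every call succeeds after one residual evaluation.

Inequalities (9) and (10) and Steps 1 and 2 of A.3 hold for every $\eta\le1/2$. The total cost is therefore at most $cp\log(2\kappa)L'/\eta$. The claim follows from $\log^3(2\kappa)\le c\sqrt\kappa$. ∎

### A.5 Proof of Theorem 3.4

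We use a tridiagonal chain and a resisting oracle, as in [12, 14]. Copies of the chain are nested by switching the interaction on and off slowly in the logarithm of the radius. This follows the classical logarithmic spiral example in rigidity theory [9].

In this proof $|\cdot|$ is the Euclidean norm, and
$$L=\log(1/\zeta),\qquad q(z)=\tfrac12|x|^2-\tfrac12|y|^2 .$$
We may assume $m=n=n_0$, since extra coordinates can be given uncoupled quadratic terms centered at the initial point. By translating the instance, we may place $z_0$ wherever we wish. We count the output as query number $T+1$ and add dummy queries when needed.

**Step 1: a chain.** For $s\ge1$, put $\theta=e^{-1/s}$ and $a_j=\theta^{j-1}$. Define
$$\beta=\sum_{j=1}^na_j^2\le\min\{n,1+s/2\},\qquad b_j=\frac{\sum_{l=j+1}^na_l^2}{a_ja_{j+1}}\le\frac{\theta}{1-\theta^2}\le\frac s2\quad(1\le j<n),$$
and $b_0=b_n=0$. For an orthonormal basis $e_1,\dots,e_n$, let $A$ be the symmetric matrix with
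$$Ae_j=b_{j-1}e_{j-1}+b_je_{j+1}.$$
Then $\|A\|\le s$. For $\alpha>0$, put
$$\psi(z)=x^{\mathrm T}Ay-\alpha\beta\langle e_1,x\rangle .$$

The saddle point $\bar z$ of $q+\psi$ solves $(I-\mathrm iA)(\bar x+\mathrm i\bar y)=\alpha\beta e_1$, where $\mathrm i^2=-1$. The expression $a_j-b_{j-1}a_{j-1}+b_ja_{j+1}$ equals β for $j=1$ and vanishes for $2\le j\le n$. Therefore
$$\bar x+\mathrm i\bar y=\alpha\sum_{j=1}^n\mathrm i^{\,j-1}a_je_j . \tag{20}$$

Consider an objective $f_0+\phi\psi$, where the functions $f_0,\phi$ and the vector $e_1$ are fixed in advance. Its slices through $(x,y)$ are determined by $Ax$ and $Ay$. Thus $k$ queries can be answered from the products of $A$ with $2k$ vectors.

We choose the basis as these vectors arrive. When the $l$th vector arrives, $e_1,\dots,e_{2l-1}$ have been fixed. Choose $e_{2l}$ so that the vector lies in the span of $e_1,\dots,e_{2l}$, and then choose $e_{2l+1}$. This determines its product with $A$. For $k\le n/8$, we can complete the basis afterward, and
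$$\text{all queried }x\text{ and }y\text{ lie in }\operatorname{span}(e_1,\dots,e_{4k}). \tag{21}$$

**Step 2: a quadratic instance.** Suppose $k=T+1\le n/8$. Take $s=\sigma$, $\alpha=1$, $f=q+\psi$, and $z_0=0$. Then $G(z_0)=\beta^2/2$. By (1), (20), and (21), the output satisfies
$$G(z)\ge\tfrac12\sum_{j>4k}a_j^2\ge\tfrac14\theta^{8k}\beta .$$
It follows that $\zeta\ge e^{-8k/\sigma}/(2n)\ge e^{-8k/\sigma}\sqrt\zeta$, so $k\ge\sigma L/16$. In all cases, therefore,
$$T+1\ge\min\{n/8,\ \sigma L/16\}. \tag{22}$$

**Step 3: switching the interaction.** From now on, let $s=\min\{\sigma/2,\sqrt{\omega n}\}\ge1$. Call a smooth function *admissible* if its diagonal Hessian blocks differ from those of $q$ by at most $\omega/3$ in norm and $\|H_{x,y}\|\le s+1/3$. Taking $H=(1-\omega/3)I$ shows that admissible functions belong to $\mathcal F(1+\omega,\sigma,1)$.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. With $c_3\ge1$, set
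$$\ell=c_3s/\omega,\qquad\alpha=\frac{e^{-\ell}}{2\beta},\qquad\phi(z)=\varphi\Big(\frac{-\log|z|}{\ell}\Big),\qquad\phi(0)=1 .$$
The derivatives of φ vanish outside the annulus $e^{-\ell}\le|z|\le1$. On this annulus,
$$|\nabla\phi|\le\frac c{\ell|z|},\qquad\|\nabla^2\phi\|\le\frac c{\ell|z|^2},\qquad|\psi|\le2s|z|^2,\qquad|\nabla\psi|\le2s|z| .$$
For a sufficiently large $c_3$, the product rule gives
$$\|\nabla^2(\phi\psi)-\phi\nabla^2\psi\|\le cs/\ell\le\omega/3 .$$
Thus $q+\phi\psi$ is admissible. The same estimate holds without the linear term of ψ. By scaling, $q(z)+(1-\phi(z/\rho))\,x^{\mathrm T}Ay$ is then admissible for every $\rho>0$.

**Step 4: nesting.** We answer the queries in phases of $k=\lfloor n/8\rfloor$ queries each. After $j$ phases, we maintain an admissible function $f_j$ and an open ball $\mathcal B_j$ with center $o_j$ such that:

- $f_j$ equals $q(\cdot-o_j)$ plus a constant on $\mathcal B_j$;
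- all answers so far are slices of $f_j$;
- the affine subspaces on which these slices and the two slices through $z_0$ are defined do not meet $\mathcal B_j$.

Start with $f_0=q$, the unit ball, and $|x_0|=|y_0|=1$. All later changes take place inside this ball, so $G(z_0)=1$ throughout.

To describe a phase, translate and rescale so that $\mathcal B_j$ is the unit ball. We scale function values by the square of the length factor, which preserves Hessians. Answer the next $k$ queries by Step 1 with the objective $\tilde f=f_j+\phi\psi$. This function is admissible by Step 3, and it agrees with $f_j$ outside $\mathcal B_j$.

By (20),
$$\langle\bar x,e_{4k+1}\rangle=\alpha\theta^{4k},\qquad\langle\bar y,e_{4k+2}\rangle=\alpha\theta^{4k+1}.$$
Put $\rho=\alpha\theta^n$. By (21), every query of the phase has $|x-\bar x|\ge\rho$ and $|y-\bar y|\ge\rho$. Its slices therefore miss the open ball of radius ρ about $\bar z$.

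Since $|\bar z|+\rho\le\alpha\sqrt\beta+\alpha\le e^{-\ell}$, we have $\phi=1$ on that ball. There,
$$\tilde f(z)=\text{const}+q(z-\bar z)+(x-\bar x)^{\mathrm T}A(y-\bar y).$$
Define
$$f_{j+1}(z)=\tilde f(z)-\phi\Big(\frac{z-\bar z}\rho\Big)(x-\bar x)^{\mathrm T}A(y-\bar y).$$
This function is admissible by Step 3, and it changes none of the answers. The three properties hold with $\mathcal B_{j+1}$ centered at $\bar z$ and of radius
$$\rho e^{-\ell}=\frac{e^{-2\ell-n/s}}{2\beta}\ge e^{-cn/s}.$$
The last inequality uses $\log(2\beta)\le2s$ and $s\le s/\omega\le n/s$.

**Step 5: conclusion.** Run $j=\lceil(T+1)/k\rceil$ phases and take $f=f_j$. Its saddle point is $o_j$, and the output lies outside $\mathcal B_j$. By (1), $\zeta\ge\frac13e^{-cjn/s}$. Since $n/s\ge1$ and $jn\le16(T+1)+n$, we obtain
$$sL\le c\,(T+1+n).$$

By (22), either $T+1\ge\sigma L/16$, which proves the theorem, or $T+1\ge n/8$. In the second case, the last display gives $T+1\ge c(n+sL)$. Finally,
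$$n+sL\ge\tfrac12\min\{\sigma L,\ n+\sqrt{\omega n}\,L\}.\qquad∎$$
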